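\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,tikz-cd,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathscr F}
\newcommand{\Cc}{\mathscr C}
\newcommand{\M}{\mathcal M}
\newcommand{\MCP}{\mathscr M_{\mathrm{CP}}}
\newcommand{\CRED}{\mathsf{CRED}}
\newcommand{\IHDR}{\mathsf{IHDR}}
\newcommand{\UH}{\mathbf{UHCont}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Pl}{\operatorname{Pl}}

\title[The Conformal Prediction Diagram without Consonance]{The Full Conformal Prediction Diagram without Consonance, and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Caprio showed that Full Conformal Prediction factors through a credal set in the category of upper hemicontinuous correspondences. His theorem requires a consonant transducer, a compact outcome space and a level off the conformal grid, and its intermediate object carries a final topology. We prove a factorization that holds for every continuous score, every sample and every level, and whose intermediate object is the space of probability measures itself. The outcome space may be any Tychonoff space; If it is not compact, the diagram takes values in a compactification, and we show that this cannot be avoided in general. We then prove a converse. On a compact metric space, the closed-valued, symmetric morphisms that are valid at a given level are exactly the conformal predictors with a continuous score. For all levels at once this is false, even in the sense of almost sure domination, and we give the correct characterization. Finally, we identify Caprio's intermediate object, and determine when its final topology is the upper Vietoris topology.
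\end{abstract}
\maketitle

\section{Introduction}

Conformal Prediction (CP) turns a sample and a non-conformity score into a prediction region with guaranteed coverage under exchangeability \cite{VGS}. It is closely tied to Imprecise Probability. Cella and Martin \cite{CM} observed that a \emph{consonant} conformal transducer, that is, one whose maximum is $1$, defines a credal set. Caprio, Sale and H\"ullermeier \cite[Proposition 5]{CSH} proved that the Imprecise Highest Density Regions (IHDRs) of this set are the conformal regions. They listed both the role of consonance and continuity in the score as matters for further study.

The main theorem of Caprio \cite[Theorem 7]{C} lifts this identity to a commuting triangle in the category $\UH$ of upper hemicontinuous correspondences. It assumes a compact outcome space, continuous scores that are consonant for every sample, and a level $\alpha$ that is not a multiple of $1/(n+1)$. The middle vertex is the image of the credal construction with the final topology, so it is defined through the very map being factored. Chau et al.\ \cite{Chau} have since extended the identity of sets to Split CP. They enforce consonance by raising one largest p-value to $1$. Such repairs change the regions and, as Example \ref{ex} shows, they can destroy upper hemicontinuity.

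\textbf{Contributions.} We strengthen \cite[Theorem 7]{C} in three ways.

\begin{itemize}
\item \emph{A factorization for all continuous scores.} Theorem \ref{main} dispenses with consonance, the condition on $\alpha$, and the final topology, without altering the regions. It also covers noncompact spaces through a compactification. The idea is that the transducer is an average of indicators of $n+1$ sets, none of which can be empty. These sets define a belief function, which need not be consonant.

\item \emph{A converse.} Theorem \ref{converse} characterizes the morphisms that come from continuous scores, at one level and at all levels. The universality theorem for CP (see \cite[Proposition 2.9]{VGS}, and \cite[Theorem 3]{TBR} for a recent treatment) says nothing about continuity of the score. We show that its one-level form holds inside $\UH$, whereas its all-level form fails there for every $n\ge2$.

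\item \emph{An intrinsic description of the original diagram.} Theorem \ref{middle} shows that the credal sets in \cite{C} correspond to all chains of $n$ nonempty closed sets. On a compact metric space without isolated points, exactly one topology on them makes the original diagram work at all levels, namely the upper Vietoris topology. No $T_1$ topology does, which settles the continuity question left aside in \cite[Remark 2]{C}.
\end{itemize}

Some ingredients are classical. The sets that we use as focal elements serve as a computational device in \cite{NMV}. Upper probabilities of random sets go back to Dempster \cite{D}, and the associated credal sets and their continuity are studied in \cite{A,T}. Williams \cite{W} attaches a different belief function to CP, whose focal elements collect the candidates of a given rank.

Section \ref{back} fixes notation. Sections \ref{sec-main}, \ref{sec-conv} and \ref{sec-mid} treat the three contributions in turn, and Section \ref{concl} closes with open questions.

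\section{Background}\label{back}

\subsection{Full Conformal Prediction}
Fix $n\ge1$, put $N=n+1$, and let $Y$ be a nonempty Tychonoff space. We call a function on $Y^N$ \emph{symmetric} if it is invariant under permutations of its first $n$ arguments. A \emph{score} is a symmetric $\psi:Y^N\to\mathbb R$. For $z\in Y^N$, let $z^{(i)}=(z_{-i},z_i)$ be $z$ with its $i$-th entry moved to the end, and set
\[
T_i(z)=\psi(z^{(i)}),\qquad \pi_\psi(z)=\tfrac1N\,\#\{i\le N:T_i(z)\ge T_N(z)\}.
\]
For an input $x=(y^n,\psi)$, the \emph{transducer} is $\pi_x(y)=\pi_\psi(y^n,y)$, and the \emph{conformal region} at level $\alpha\in[0,1]$ is $\kappa_\alpha(x)=\{y\in Y:\pi_x(y)>\alpha\}$. It has coverage at least $1-\alpha$ under every exchangeable law on $Y^N$ \cite{VGS}. The input is \emph{consonant} if $\max\pi_x=1$.

We write $\F$ for the space of \emph{all} continuous scores, with the topology of uniform convergence, and $X=Y^n\times\F$.

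\subsection{Categories of Correspondences}
A correspondence $\Phi:S\rightrightarrows Z$, possibly with empty values, is \emph{upper hemicontinuous} (u.h.c.) if $\{s:\Phi(s)\subseteq U\}$ is open for every open $U$. Topological spaces and u.h.c.\ correspondences, composed by $(\Phi'\circ\Phi)(s)=\bigcup_{y\in\Phi(s)}\Phi'(y)$, form the category $\UH$ \cite[Theorem 6]{C}. Continuous maps are singleton-valued morphisms. We often use the Closed Graph Theorem \cite[Theorem 17.11]{AB}: If $Z$ is compact Hausdorff, then $\Phi$ has closed graph exactly when it is closed-valued and u.h.c.

\subsection{Imprecise Probabilities}
For a compact Hausdorff space $Z$, let $\Delta_Z$ be the compact Hausdorff space of Radon probabilities on $Z$ with the weak topology. The map $P\mapsto P(F)$ is upper semicontinuous (u.s.c.) for closed $F$, and $P\mapsto P(U)$ is lower semicontinuous for open $U$. Remark \ref{fa} covers the finitely additive convention of \cite{C}.

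Let $\Cc$ be the family of \emph{credal sets}, that is, nonempty closed convex subsets of $\Delta_Z$. We give it the \emph{upper Vietoris topology}, generated by the sets $\{\M:\M\subseteq W\}$ with $W\subseteq\Delta_Z$ open. The upper probability of $\M$ is $\overline P_\M(S)=\sup_{P\in\M}P(S)$, and $\IHDR_\alpha(\M)$ is the intersection of all Borel sets $S$ with $\overline P_\M(Z\setminus S)\le\alpha$. As noted in \cite[Appendix A]{C},
\begin{equation}\label{ihdr}
\IHDR_\alpha(\M)=\{y\in Z:\overline P_\M(\{y\})>\alpha\},
\end{equation}
because some set in the intersection omits $y$ if and only if $Z\setminus\{y\}$ is one of them.

For compact $Y$ and consonant $x$, the credal set used in \cite{C} is
\[
\CRED(x)=\{P\in\Delta_Y:P(F)\le\max\nolimits_F\pi_x\text{ for all nonempty closed }F\}.
\]
If $x$ is not consonant, this set is empty.

\section{Conformal Prediction as a Morphism, without Consonance}\label{sec-main}

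\subsection{Setup}
For $x=(y^n,\psi)\in X$ and $i\le N$, define the \emph{comparison set}
\[
A_i(x)=\{y\in Y:g_i(x,y)\ge0\},\qquad g_i(x,y)=T_i(y^n,y)-T_N(y^n,y).
\]
Each $g_i$ is continuous on $X\times Y$, so $A_i$ has closed graph. Clearly $A_N=Y$. If $i\le n$ and $y=y_i$, then deleting entry $i$ or entry $N$ of $(y^n,y)$ leaves the same multiset, so $g_i(x,y_i)=0$. Hence
\begin{equation}\label{key}
\pi_x=\frac1N\sum_{i=1}^N\ind_{A_i(x)},\qquad y_i\in A_i(x)\quad(i\le n).
\end{equation}

Fix a Hausdorff compactification $Z$ of $Y$. Let $\widehat A_i:X\rightrightarrows Z$ be the correspondence whose graph is the closure in $X\times Z$ of the graph of $A_i$, and put
\[
\widehat\pi_x=\frac1N\sum_{i=1}^N\ind_{\widehat A_i(x)},\qquad
\widehat\kappa_\alpha(x)=\{y\in Z:\widehat\pi_x(y)>\alpha\}.
\]
If $Y$ is compact, then $Z=Y$ and the hats may be erased. Our credal set is
\[
\Gamma(x)=\Big\{\frac1N\sum_{i=1}^NP_i:\ P_i\in\Delta_Z,\ P_i\big(\widehat A_i(x)\big)=1\Big\}.
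\]
For $\beta>0$, we extract a region from a probability, or from a credal set, by
\[
E_\beta(P)=\{y\in Z:P(\{y\})\ge\beta\},\qquad H_\beta(\M)=\bigcup_{P\in\M}E_\beta(P).
\]

\subsection{Main Result}

\begin{theorem}[The Full CP Diagram Commutes for All Continuous Scores]\label{main}
Let $Y$ be a Tychonoff space, let $\alpha\in[0,1]$, and put $\beta=(\lfloor\alpha N\rfloor+1)/N$.
\begin{enumerate}
\item[(a)] For every $x\in X$, we have $\Gamma(x)\in\Cc$, $\IHDR_\alpha(\Gamma(x))=\widehat\kappa_\alpha(x)$, and $\widehat\kappa_\alpha(x)\cap Y=\kappa_\alpha(x)$.
\item[(b)] Let $\gamma:X\to\Cc$ be the map $x\mapsto\Gamma(x)$. All arrows of the diagram
\[
\begin{tikzcd}[column sep=large]
\Delta_Z \ar[dr,"E_\beta"'] & X \ar[l,"\Gamma"'] \ar[r,"\gamma"] \ar[d,"\widehat\kappa_\alpha"] & \Cc \ar[dl,"H_\beta"]\\
& Z &
\end{tikzcd}
\]
are morphisms of $\UH$, and both triangles commute.
\item[(c)] Over $X_\alpha=\{x:\widehat\kappa_\alpha(x)\subseteq Y\}$, the diagram restricts to a commuting diagram in $\UH$ with target $Y$ and vertical arrow $\kappa_\alpha$. If $Y$ is compact, then $X_\alpha=X$.
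\item[(d)] Let $Y$ be compact. On the subspace of consonant inputs, (a) and (b) also hold with $\CRED$ in place of $\Gamma$. There, $\CRED(x)\subseteq\Gamma(x)$, with equality if and only if the sets $A_i(x)$ are totally ordered by inclusion.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Given weights $w_1,\dots,w_m>0$ with sum $1$, and nonempty closed sets $B_1,\dots,B_m$ in a compact Hausdorff space $Z$, write
\[
\M(B)=\Big\{\sum_iw_iP_i:P_i\in\Delta_Z,\ P_i(B_i)=1\Big\},\qquad
\Pl_B(S)=\sum_iw_i\ind[B_i\cap S\ne\emptyset].
\]
The weights are equal unless we say otherwise. Parts (1) and (2) below are standard in random set theory \cite{D,A}; We prove them because $Z$ need not be metrizable.

\begin{lemma}[Credal Sets of Finite Random Sets]\label{core}
\leavevmode
\begin{enumerate}
\item $\M(B)\in\Cc$, and $\max_{P\in\M(B)}P(S)=\Pl_B(S)$ for every Borel $S$.
\item $\M(B)=\{P\in\Delta_Z:P(F)\le\Pl_B(F)\text{ for all closed }F\}$.
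\item If $X'$ is any topological space and the $B_i:X'\rightrightarrows Z$ are u.h.c.\ with nonempty closed values, then $x\mapsto\M(B(x))$ is u.h.c.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each set $\{P:P(B_i)=1\}$ is nonempty, compact and convex, and $\M(B)$ is a continuous affine image of their product. If $P_i(B_i)=1$, then $P_i(S)\le\ind[B_i\cap S\ne\emptyset]$, and a suitable Dirac measure gives equality.

(2) One inclusion follows from (1). If $P$ satisfies the inequalities and $f\ge0$ is continuous, then
\[
\int f\,\mathrm dP=\int_0^\infty P(f\ge t)\,\mathrm dt\le\sum_iw_i\max_{B_i}f=\max_{Q\in\M(B)}\int f\,\mathrm dQ .
\]
Adding constants extends this to all $f\in C(Z)$. By Hahn--Banach separation, $P\in\M(B)$.

(3) We first show that $G_i=\{(x,P):P(B_i(x))=1\}$ is closed. If $(x,P)\notin G_i$, inner regularity gives a compact $C$ disjoint from $B_i(x)$ with $P(C)>0$. Choose an open $U\supseteq C$ whose closure misses $B_i(x)$. Then
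\[
\{x':B_i(x')\cap\overline U=\emptyset\}\times\{Q:Q(U)>0\}
\]
is an open neighborhood of $(x,P)$ that misses $G_i$. It follows that the set of tuples $(x,P,P_1,\dots,P_m)$ with $(x,P_i)\in G_i$ for all $i$ and $P=\sum_iw_iP_i$ is closed. Its projection along the compact factor $\Delta_Z^m$ is therefore closed. This projection is the graph of $x\mapsto\M(B(x))$, and the Closed Graph Theorem applies.
\end{proof}

\begin{lemma}[The Extractors are Morphisms]\label{extract}
For every $\beta>0$, both $E_\beta:\Delta_Z\rightrightarrows Z$ and $H_\beta:\Cc\rightrightarrows Z$ are u.h.c.
\end{lemma}

\begin{proof}
If $P(\{y\})<\beta$, outer regularity gives a closed neighborhood $F$ of $y$ with $P(F)<\beta$. The open set $\{Q:Q(F)<\beta\}\times\operatorname{int}F$ contains $(P,y)$ and misses the graph of $E_\beta$. So this graph is closed, and $E_\beta$ is u.h.c. For open $U\subseteq Z$, the set $W=\{P:E_\beta(P)\subseteq U\}$ is then open, and $\{\M:H_\beta(\M)\subseteq U\}=\{\M:\M\subseteq W\}$.
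\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By \eqref{key}, the closed sets $\widehat A_i(x)$ are nonempty. So Lemma \ref{core}(1) applies to $\Gamma(x)=\M(\widehat A(x))$, and gives $\Gamma(x)\in\Cc$ and
\begin{equation}\label{contour}
\max_{P\in\Gamma(x)}P(\{y\})=\widehat\pi_x(y),\qquad y\in Z.
\end{equation}
By \eqref{ihdr}, $\IHDR_\alpha(\Gamma(x))=\widehat\kappa_\alpha(x)$. The graph of $A_i$ is closed in $X\times Y$, so $\widehat A_i(x)\cap Y=A_i(x)$. Thus $\widehat\pi_x=\pi_x$ on $Y$.

(b) Each $\widehat A_i$ has closed graph and so is u.h.c. By Lemma \ref{core}(3), $\Gamma$ is u.h.c., which is the same as continuity of $\gamma$. The extractors are morphisms by Lemma \ref{extract}. As in \cite{C}, we use that $\widehat\pi_x$ takes values in $N^{-1}\mathbb Z$. Together with \eqref{contour}, this gives
\[
(E_\beta\circ\Gamma)(x)=(H_\beta\circ\gamma)(x)=\{\widehat\pi_x\ge\beta\}=\widehat\kappa_\alpha(x).
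\]
In particular, $\widehat\kappa_\alpha$ is a morphism.

(c) Replace $\Delta_Z$ by $\{P:E_\beta(P)\subseteq Y\}$ and $\Cc$ by $\{\M:H_\beta(\M)\subseteq Y\}$. By (b), $\Gamma$ and $\gamma$ send $X_\alpha$ into these subspaces. Upper hemicontinuity survives restriction to subspaces.

(d) For $0\le k\le n$, put $K_k(x)=\kappa_{k/N}(x)$. These sets are closed, they are u.h.c.\ in $x$ by (b), and they are nonempty if $x$ is consonant. If $\max_F\pi_x=j/N$, then $F$ meets $K_k(x)$ exactly when $k<j$. Hence, by Lemma \ref{core}(2),
\begin{equation}\label{chain}
\CRED(x)=\M(K_0(x),\dots,K_n(x)),
\end{equation}
and its upper probability of $\{y\}$ is $\pi_x(y)$. The proofs of (a) and (b) now apply unchanged.

Since $\max_F\pi_x\le\Pl_{A(x)}(F)$, Lemma \ref{core}(2) gives $\CRED(x)\subseteq\Gamma(x)$. If the $A_i(x)$ are totally ordered, they are a rearrangement of the $K_k(x)$, and equality holds. Otherwise, pick $a\in A_i(x)\setminus A_j(x)$ and $b\in A_j(x)\setminus A_i(x)$. Then $\Pl_{A(x)}(\{a,b\})>\max\{\pi_x(a),\pi_x(b)\}$, so the two credal sets have different upper probabilities.
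\end{proof}

\begin{remark}[Recovering the original theorem]\label{fa}
In \cite{C}, $Y$ is compact and the credal set consists of finitely additive Borel probabilities $Q$, under setwise convergence. Let $q(Q)\in\Delta_Y$ have the same integrals of continuous functions as $Q$. Then $q$ is a continuous surjection between compact Hausdorff spaces. If $F'$ is a closed neighborhood of a closed set $F$, Urysohn's lemma gives $Q(F)\le q(Q)(F')$ and $q(Q)(F)\le Q(F')$. Since $\pi_x$ is u.s.c.\ with finitely many values, we can choose $F'$ with $\max_{F'}\pi_x=\max_F\pi_x$. So the finitely additive credal set is $q^{-1}(\CRED(x))$, and it too gives $\{y\}$ upper probability $\pi_x(y)$.

The correspondence $q^{-1}$ has closed graph, hence is u.h.c., and $\M\mapsto q^{-1}(\M)$ is an embedding for the upper Vietoris topologies. By Theorem \ref{main}(d), the final topology contains the upper Vietoris one. Thus all of \cite[Theorem 7]{C} follows from Theorem \ref{main}(d), and Section \ref{sec-mid} holds under either convention.
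\end{remark}

\begin{remark}[Noncompact outcome spaces]\label{noncpt}
Let $1/N\le\alpha<1$. If $A_1,\dots,A_n$ stay in a compact subset of $Y$ near $x$, then $\widehat\pi_x=1/N$ off $Y$, so $x\in X_\alpha$. This covers $Y=\mathbb R^d$ with $\psi(y^n,y)=\|y-n^{-1}\sum_iy_i\|$ and $n\ge2$, since then $g_i\le C-(1-1/n)\|y\|$ near $x$, for $i\le n$ and some constant $C$.

Some such restriction is necessary: \emph{For metrizable $Y$, $\kappa_\alpha:X\rightrightarrows Y$ is u.h.c.\ if and only if $Y$ is compact.} Indeed, a noncompact $Y$ contains a closed discrete set of distinct points $a_0,a_1,\dots$. By Tietze's theorem, there is a continuous $h:Y\to[0,1]$ with $h(a_0)=0$ and $h(a_m)=1/m$ for $m\ge1$. For the sample $(a_0,\dots,a_0)$ and the score $(h(y)-t)_+$, the region is $\{h\le t\}$. It misses the closed set $\{a_1,a_2,\dots\}$ when $t=0$, and meets it for every $t>0$.
\end{remark}

\subsection{Implications}
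From here on, $Y$ is compact with metric $d$.

\textbf{The credal set has to change.} The next lemma shows that, for a fixed sample, the comparison functions can be prescribed almost freely.

\begin{lemma}[Prescribing the Comparisons]\label{real}
Fix $y^n$, and let $V$ be its set of distinct entries. Fix continuous functions $\varphi_v$ with $\varphi_v(v')=\ind[v=v']$ for $v,v'\in V$. Given $u\in C(Y)$ and $h_v\in C(Y)$ with $h_v(v)=0$, put $k_v=u+h_v$ and
\[
\Psi[u,h](w^n,w)=u(w)+\sum_{v\in V}\varphi_v(w)\sum_{j=1}^n\big(k_v(w_j)-k_v(y_j)\big).
\]
This score belongs to $\F$ and depends continuously on $(u,h)$. It satisfies $T_N(y^n,\cdot)=u$ and $T_i(y^n,\cdot)=u+h_{y_i}$ for $i\le n$.
\end{lemma}

\begin{proof}
Symmetry and continuity are evident. At $w^n=y^n$ the inner sums vanish, so $T_N(y^n,y)=u(y)$. If $w^n$ is $y^n$ with $y_i$ replaced by $y$, and $w=y_i$, the value is $u(y_i)+k_{y_i}(y)-k_{y_i}(y_i)=k_{y_i}(y)$.
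\end{proof}

\begin{example}[No Stable Extension of $\CRED$]\label{ex}
Let $n\ge3$, $Y=\{1,\dots,N\}$ and $y^n=(1,\dots,n)$. For $t\ge0$, apply Lemma \ref{real} with $u=0$, $h_i(i)=0$, $h_i(N)=-t$, and $h_i=-1$ elsewhere. We obtain inputs $x_t\to x_0$ with
\[
\pi_{x_t}(i)=2/N\quad(i\le n,\ t\ge0),\qquad \pi_{x_0}(N)=1,\qquad \pi_{x_t}(N)=1/N\quad(t>0).
\]
Every $P\in\CRED(x_0)$ has $P(\{N\})\ge1-2/N>1/N$. By \eqref{ihdr}, for $t>0$, all members of a credal set whose IHDRs are the regions of $x_t$ have $P(\{N\})\le1/N$. So no u.h.c.\ assignment of credal sets both extends $\CRED$ and reproduces the conformal regions.

Normalization does not help. Dividing $\pi_{x_t}$ by its maximum, or raising one maximal value to $1$, puts a point of $\{1,\dots,n\}$ in the region of level $2/N$ for all $t>0$. At $t=0$ that region is $\{N\}$, so the normalized procedure is not u.h.c. \hfill$\diamond$
\end{example}

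\textbf{Uncertainty summaries.} The upper expectation of $f\in C(Y)$ under $\Gamma(x)$ is
\[
\overline{\mathbb E}_xf=\frac1N\Big(\max_Yf+\sum_{i=1}^n\max_{A_i(x)}f\Big).
\]
By \eqref{key}, $\Gamma(x)$ contains the empirical distribution of $(y^n,y)$ for every $y\in Y$. So, for exchangeable $\mathcal Y_1,\dots,\mathcal Y_N$ and any $\psi\in\F$,
\[
\mathbb Ef(\mathcal Y_N)=\mathbb E\Big[\frac1N\sum_{i=1}^Nf(\mathcal Y_i)\Big]\le\mathbb E\big[\overline{\mathbb E}_{(\mathcal Y^n,\psi)}f\big].
\]
On average, the upper expected loss therefore bounds the true one.

\textbf{Full continuity.} We can also say exactly where $\Gamma$ is lower hemicontinuous, or equivalently, where $\gamma$ is continuous for the full Vietoris topology.

\begin{proposition}[Points of Vietoris Continuity]
For $x=(y^n,\psi)$, put $D_i=\{y:g_i(x,y)>0\}\cup\{y_i\}$. Then $\gamma$ is Vietoris continuous at $x$ if and only if $A_i(x)=\overline{D_i}$ for all $i\le n$. Such inputs form a dense residual subset of $X$.
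\end{proposition}

\begin{proof}
Suppose the condition holds, and let an open set $W$ meet $\Gamma(x)$. Finitely supported probabilities on $D_i$ are dense among the probabilities on $\overline{D_i}$. So $W$ contains some $N^{-1}\sum_iP_i$ with $P_i$ finitely supported on $D_i$ for $i\le n$. For $x'=(y'^n,\psi')$ near $x$, the atoms of $P_i$ other than $y_i$ remain in $A_i(x')$. Moving the mass of $P_i$ at $y_i$ to $y_i'$ gives an element of $\Gamma(x')\cap W$.

Conversely, let $\chi=\Psi[0,h]$ with $h_v=-d(\cdot,v)$, and let $x_t=(y^n,\psi+t\chi)$. For $t>0$ we have $A_i(x_t)\subseteq D_i$, so $\Gamma(x_t)$ lies in the closed set $\M(\overline{D_1},\dots,\overline{D_n},Y)$. Lower hemicontinuity at $x$ puts $\Gamma(x)$ there too. Comparing upper probabilities of singletons gives $\sum_{i\le n}\ind_{A_i(x)}\le\sum_{i\le n}\ind_{\overline{D_i}}$. As $\overline{D_i}\subseteq A_i(x)$, equality holds for each $i$.

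Finally, by Fort's theorem \cite{F}, an u.h.c.\ correspondence with nonempty compact values in a metric space is continuous on a residual set. Here $\Delta_Y$ is metrizable, and $X$ is completely metrizable, so residual sets are dense.
\end{proof}

\textbf{Other conformal methods.} Consider any p-value $\sum_iw_i\ind[g_i(x,y)\ge0]$ with fixed weights and jointly continuous $g_i$, where $x$ ranges over a topological space. This includes Split CP and Full CP with covariates, for continuous scores. The comparison sets may now be empty, so we adjoin an isolated point to $Y$ and to each of them. Choose $\beta>\alpha$ such that no sum of a subfamily of the weights lies in $(\alpha,\beta)$. Lemmas \ref{core} and \ref{extract} then factor the unnormalized region in $\UH$, with extractor $P\mapsto E_\beta(P)\cap Y$.

\section{Which Morphisms are Conformal}\label{sec-conv}

\subsection{Setup}
Give $Y^N$ the maximum metric $d_N$. A predictor $C:Y^n\rightrightarrows Y$ with Borel graph is \emph{valid at level $\alpha$} if its graph has probability at least $1-\alpha$ under every exchangeable law on $Y^N$. A symmetric Borel function $p:Y^N\to[0,1]$ is \emph{valid} if the predictor with graph $\{p>\alpha\}$ is valid at level $\alpha$, for all $\alpha$. This is equivalent to
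\begin{equation}\label{valid}
\#\{i:p(z^{(i)})\le\alpha\}\le\alpha N\qquad\text{for all }z\in Y^N,\ \alpha\in[0,1].
\end{equation}
Necessity follows by permuting $z$ uniformly at random, and sufficiency by taking expectations. We call $p$ \emph{rank-exact} if
\[
\#\{i:p(z^{(i)})\le p(z)\}=Np(z)\qquad\text{for all }z\in Y^N.
\]
Every $\pi_\psi$ is rank-exact, whatever the regularity of $\psi$, because $\pi_\psi(z^{(i)})\le\pi_\psi(z)$ holds exactly when $T_i(z)\ge T_N(z)$.

\subsection{Main Result}

\begin{theorem}[Universality in $\UH$, and Its Limits]\label{converse}
Let $Y$ be compact metric.
\begin{enumerate}
\item[(a)] Fix $\alpha\in[0,1)$. A correspondence $C:Y^n\rightrightarrows Y$ equals $\kappa_\alpha(\cdot,\psi)$ for some $\psi\in\F$ if and only if it is a closed-valued morphism of $\UH$, invariant under permutations of the sample, and valid at level $\alpha$.
\item[(b)] A symmetric $p:Y^N\to[0,1]$ equals $\pi_\psi$ for some $\psi\in\F$ if and only if it is u.s.c.\ and rank-exact. In (a) and (b), $\psi$ can be taken Lipschitz.
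\item[(c)] If $p$ is symmetric, u.s.c.\ and valid, there are $\psi_m\in\F$ such that, for each $z$, we have $\pi_{\psi_m}(z)\le p(z)$ for all large $m$.
\item[(d)] For $Y=[0,1]$ and every $n\ge2$, there is a symmetric, u.s.c., valid $p$ with values in $\{1/N,\dots,1\}$ such that $\{\pi_\psi>p\}$ has positive Lebesgue measure for every $\psi\in\F$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) combine the counting argument behind classical universality with a regularization. Part (b) is akin to Levin's theorem on jointly continuous utilities \cite{L}; Here the representation must also be equivariant, and we construct it explicitly.

\begin{proof}
(a) Necessity follows from Theorem \ref{main} and the coverage guarantee. Conversely, the graph $G$ of $C$ is closed, and it is nonempty by validity. Let $\psi(z)=d_N(z,G)$, a $1$-Lipschitz score. If $z\in G$, then $\psi(z)=0$ and $\pi_\psi(z)=1>\alpha$. If $z\notin G$, then $T_i(z)\ge T_N(z)$ forces $z^{(i)}\notin G$. By validity under a uniformly random permutation of $z$, there are at most $\alpha N$ such indices. Thus $\{\pi_\psi>\alpha\}=G$.

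(b) For $\psi\in\F$, the function $\pi_\psi$ is an average of indicators of closed sets, which proves necessity. Conversely, put $R_i(z)=Np(z^{(i)})$ and $L_i(z)=\{j:R_j(z)\le R_i(z)\}$. Rank-exactness at $z^{(i)}$ gives $R_i(z)=|L_i(z)|$. For nonempty $S\subseteq\{1,\dots,N\}$, let
\[
O_S=\{z:R_i(z)\le|S|\text{ for all }i\in S\}.
\]
This set is open, since each $R_i$ is u.s.c.\ and integer-valued. We claim that
\begin{equation}\label{OS}
z\in O_S\iff S=L_i(z)\text{ for some }i.
\end{equation}
The backward implication follows from $R_i=|L_i|$. For the forward one, take $i\in S$ maximizing $R_i(z)$. Then $S\subseteq L_i(z)$ and $|L_i(z)|=R_i(z)\le|S|$.

With the convention $d_N(z,\emptyset)=1$, define
\[
f_S(z)=d_N(z,Y^N\setminus O_S),\qquad \psi(z)=\sum_{S\ni N}f_S(z).
\]
For a permutation $\sigma$, write $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(N)})$. Then $R_i(z_\sigma)=R_{\sigma(i)}(z)$, and so $f_S(z_\sigma)=f_{\sigma(S)}(z)$. Hence $\psi$ is a Lipschitz score, with $T_i=\sum_{S\ni i}f_S$. By \eqref{OS}, $f_S(z)>0$ exactly when $S$ is one of the sets $L_k(z)$.

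If $R_j(z)\le R_i(z)$, each such set containing $i$ also contains $j$, so $T_j(z)\ge T_i(z)$. If $R_j(z)<R_i(z)$, then in addition $L_j(z)$ contains $j$ but not $i$, so $T_j(z)>T_i(z)$. Therefore $N\pi_\psi(z)=|L_N(z)|=Np(z)$.

(c) Let $p_m(z)=\sup_{z'}\{p(z')-m\,d_N(z,z')\}$. These functions are symmetric and Lipschitz, and they decrease pointwise to $p$ because $p$ is bounded and u.s.c. For $\psi_m=-p_m$, \eqref{valid} gives
\[
N\pi_{\psi_m}(z)=\#\{i:p_m(z^{(i)})\le p_m(z)\}\le\#\{i:p(z^{(i)})\le p_m(z)\}\le Np_m(z).
\]
For large $m$, the interval $(p(z),p_m(z)]$ contains no multiple of $1/N$, so $\pi_{\psi_m}(z)\le p(z)$.

(d) \emph{Step 1 (Construction).} Let $F\subseteq[0,1]$ be the Smith--Volterra--Cantor set, which has positive measure. Let $G_0$ and $G_1$ be the unions of the open intervals removed at even and odd stages, respectively. Then $F\subseteq\overline{G_0}\cap\overline{G_1}$. Let $W$ be the open set of points of $(0,1)^N$ with distinct entries. For $z\in W$, let $s(z)$ be the mean of the entries, and let $r(z)=\#\{j:z_j\le z_N\}$. Let $\rho$ be the transposition of $1$ and $N$. Put $p=1$ off $W$, and on $W$ put
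\[
Np(z)=\begin{cases}
r(z), & s(z)\in G_0,\\
\rho(r(z)), & s(z)\in G_1,\\
\max\{r(z),\rho(r(z))\}, & s(z)\in F.
\end{cases}
\]
This function is symmetric. It is u.s.c., since $r$ is locally constant on $W$ and $G_0,G_1$ are open. For every $z$, the vector with entries $R_i(z)=Np(z^{(i)})$ dominates a permutation of $(1,\dots,N)$, so \eqref{valid} holds.

\emph{Step 2 (Domination determines the order of the scores).} Suppose that $\psi\in\F$ satisfies $\pi_\psi\le p$ almost everywhere. Then, for almost every $z$,
\[
\#\{j:T_j(z)\ge T_i(z)\}\le R_i(z)\qquad\text{for all }i.
\]
Take such a $z\in W$ with $s(z)\notin F$, so that $(R_i(z))_i$ is a permutation. Given $k$, let $i$ minimize $T_i(z)$ over the $k$-element set $S=\{j:R_j(z)\le k\}$. The set $\{j:T_j(z)\ge T_i(z)\}$ contains $S$ and has at most $k$ elements, so it equals $S$. Thus $R_a(z)<R_b(z)$ implies $T_a(z)>T_b(z)$.

\emph{Step 3 (Continuity forces ties).} Let $T_{[k]}(z)$ be the score of the $k$-th smallest entry of $z$, a continuous function on $W$. By Step 2 and continuity,
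\[
T_{[1]}\ge\dots\ge T_{[N]}\ \text{ on }W\cap s^{-1}(G_0),\qquad T_{[N]}\ge T_{[1]}\ \text{ on }W\cap s^{-1}(G_1).
\]
Translating along $(1,\dots,1)$ shows that every $z\in W$ with $s(z)\in F$ is in the closure of both sets. At such a point all scores coincide, so $\pi_\psi(z)=1$. If moreover $r(z)=2$, then $p(z)=2/N<1$, because $N\ge3$. By symmetry, these points have measure $N^{-1}\operatorname{Leb}\{s\in F\}$. This is positive, since $s$ has a positive density on $(0,1)$, and we have a contradiction.
\end{proof}

\subsection{Implications}
Part (b) shows that continuity of the score, the hypothesis of \cite[Theorem 7]{C} that we retained, is necessary up to a change of score. Indeed, let $\psi$ be any score for which every $\kappa_\alpha(\cdot,\psi)$ is a closed-valued morphism. Then $\pi_\psi$ is u.s.c.\ and rank-exact, so one Lipschitz score yields the same regions at all levels.

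Parts (a) and (d) together exhibit an obstruction that does not arise for measurable scores. The regions $\{p>\alpha\}$, $\alpha<1$, in (d) form a nested family of valid morphisms, and each is the conformal predictor of some continuous score. Yet no single continuous score matches or improves on all of them, even almost surely under uniform sampling.

\section{The Space of Consonant Conformal Credal Sets}\label{sec-mid}

\subsection{Setup}
Let $\F_c\subseteq\F$ consist of the scores that are consonant for every sample. This is the largest class to which \cite[Theorem 7]{C} applies. The middle object of that theorem is the image $\MCP\subseteq\Cc$ of the map $c:(y^n,\psi)\mapsto\CRED(y^n,\psi)$ on $Y^n\times\F_c$. Write $\tau_{\mathrm{fin}}$ for its final topology and $\tau_V$ for its upper Vietoris topology. By a \emph{chain} we mean a tuple $K$ of nonempty closed sets $K_1\supseteq\dots\supseteq K_n$ in $Y$.

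\subsection{Main Result}

\begin{theorem}[Identification of the Middle Object]\label{middle}
Let $Y$ be compact metric, with at least two points.
\begin{enumerate}
\item[(a)] $K\mapsto\M(Y,K_1,\dots,K_n)$ is a bijection from the set of all chains onto $\MCP$.
\item[(b)] A topology $\tau$ on $\MCP$ makes $c$ and all the $\IHDR_\alpha$ morphisms of $\UH$ if and only if $\tau_V\subseteq\tau\subseteq\tau_{\mathrm{fin}}$.
\item[(c)] $\tau_V=\tau_{\mathrm{fin}}$ if and only if $n=1$ or $Y$ has no isolated points.
\item[(d)] No $T_1$ topology on $\MCP$ makes $c$ continuous.
\end{enumerate}
\end{theorem}

We need a version of Lemma \ref{real} that stays inside $\F_c$. Call a tuple $u$ of continuous functions $0\le u_1\le\dots\le u_n$ \emph{admissible} for $y^n$ if $u_i(y_i)=0$ for all $i$, and $u_i=u_j$ whenever $y_i=y_j$.

\begin{lemma}[Consonant Realization]\label{creal}
For each $y^n$, there is a continuous map $u\mapsto\psi_u$ from admissible tuples to $\F_c$ such that $K_i(y^n,\psi_u)=\{u_i=0\}$ for $1\le i\le n$.
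\end{lemma}

\begin{proof}
Take $\psi_u=|\Psi[u_n,h]|$ with $h_{y_i}=-u_i$. By Lemma \ref{real}, $T_N(y^n,\cdot)=u_n$ and $T_i(y^n,\cdot)=u_n-u_i$, as both are nonnegative. So $A_i=\{u_i=0\}$. These sets decrease with $i$, hence $K_i=A_i$. Moreover, $k_{y_n}=0$ and $u_n(y_n)=0$, so $\psi_u(w^n,y_n)=0$ for \emph{every} sample $w^n$. As $\psi_u\ge0$, the candidate $y_n$ always has p-value $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{middle}]
Call a sample \emph{adapted} to a chain $K$ if $y_i\in K_i$ for all $i$, and $y_i=y_j$ implies $K_i=K_j$. In that case, $u_i=d(\cdot,K_i)$ is admissible. Every chain has an adapted sample: If its distinct members are $S_1\supsetneq\dots\supsetneq S_r$ and $S_{r+1}=\emptyset$, pick $v_j\in S_j\setminus S_{j+1}$, and set $y_i=v_j$ when $K_i=S_j$.

(a) Every element of $\MCP$ comes from a chain by \eqref{chain}, and every chain occurs by Lemma \ref{creal}. The chain is recovered as $K_k=\IHDR_{k/N}(\M(Y,K_1,\dots,K_n))$. From now on, we identify $\MCP$ with the set of chains.

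(b) Continuity of $c$ means $\tau\subseteq\tau_{\mathrm{fin}}$. On $\MCP$, the correspondence $\IHDR_\alpha$ sends $K$ to $K_{\lfloor\alpha N\rfloor}$, where $K_0=Y$ and $K_N=\emptyset$. So all of them are u.h.c.\ exactly when $\tau$ contains the topology $\tau_0$ generated by the sets $\{K:K_k\subseteq U\}$, $U$ open. They are restrictions of the $H_\beta$, so $\tau_0\subseteq\tau_V$ by Lemma \ref{extract}. Lemma \ref{core}(3), applied with $X'=(\MCP,\tau_0)$, gives $\tau_V\subseteq\tau_0$.

(c) Theorem \ref{main}(d) gives $\tau_V\subseteq\tau_{\mathrm{fin}}$. Let $O\in\tau_{\mathrm{fin}}$, and write $K^\varepsilon$ for the chain with members $\{d(\cdot,K_i)\le\varepsilon\}$. Inclusions between chains are meant termwise.

\emph{Step 1 (Thickening).} If $K\in O$, then $K^\varepsilon\in O$ for small $\varepsilon>0$. To see this, fix a sample adapted to $K$, and apply Lemma \ref{creal} to $u_i=(d(\cdot,K_i)-\varepsilon)_+$. The resulting inputs realize $K^\varepsilon$. As $\varepsilon\downarrow0$, they converge to an input that realizes $K$, and hence lies in the open set $c^{-1}(O)$.

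\emph{Step 2 (Shrinking).} If $K\in O$, $L\subseteq K$, and some sample is adapted to both chains, then $L\in O$. Here we argue in the same way with $u_i=d(\cdot,K_i)+t\,d(\cdot,L_i)$, which realizes $K$ at $t=0$ and $L$ at every $t>0$.

\emph{Step 3 (Sufficiency).} Suppose that $n=1$ or that $Y$ has no isolated points. Let $K\in O$, and choose $\varepsilon>0$ with $K^\varepsilon\in O$. Let $L$ be any chain with $L_i\subseteq\{d(\cdot,K_i)<\varepsilon/2\}$ for all $i$. Then $L^{\varepsilon/2}\subseteq K^\varepsilon$. The smallest member of $L^{\varepsilon/2}$ has nonempty interior, so it contains $n$ distinct points. These form a sample adapted to both $L^{\varepsilon/2}$ and $K^\varepsilon$, and Step 2 gives $L^{\varepsilon/2}\in O$. A sample adapted to $L$ is also adapted to $L^{\varepsilon/2}$, so Step 2 now gives $L\in O$. Thus $O$ contains a $\tau_0$-neighborhood of $K$.

\emph{Step 4 (Necessity).} Suppose that $n\ge2$ and that $a\in Y$ is isolated. Put $O=\{K:K_n=\{a\}\ne K_1\}$. If a sample is constant, then $A_1=\dots=A_n$, so $K_1=K_n$. If it is not, then $K_1=\bigcup_{i\le n}A_i$ has at least two points, by \eqref{key}. Hence
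\[
c^{-1}(O)=\{(y^n,\psi)\in Y^n\times\F_c:K_n(y^n,\psi)\subseteq\{a\},\ y^n\text{ is not constant}\},
\]
which is open because $K_n$ is u.h.c. However, $O$ contains $(Y,\dots,Y,\{a\})$ and not the smaller chain $(\{a\},\dots,\{a\})$, so $O\notin\tau_0$.

(d) The zero score is in $\F_c$, and $c(y^n,0)=\Delta_Y$. For $\psi\in\F_c$ and $t>0$, we have $t\psi\in\F_c$ and $c(y^n,t\psi)=c(y^n,\psi)$. Let $t\downarrow0$. If $c$ is continuous, every open set containing the point $\Delta_Y$ is all of $\MCP$. By (a), $\MCP$ has more than one point.
\end{proof}

\subsection{Implications}
For spaces such as $[0,1]^d$, parts (b) and (c) show that the original diagram admits exactly one topology on its middle object. In particular, a numerical summary of $\CRED$ is u.s.c.\ in the sample and the score if and only if it is u.s.c.\ for the upper Vietoris topology.

By (d), $c$ is not Vietoris continuous. The same proof bears on \cite[Supplement, Theorem 10]{C}, which obtains a triangle of compact Hausdorff spaces by \emph{assuming} a suitable topology on the image of $c$. No such topology exists once the class of scores contains a segment $\{t\psi:0\le t\le1\}$ with $\pi_\psi\not\equiv1$. The left triangle of Theorem \ref{main} supplies the missing factorization. For every compact class of continuous scores, its three objects are compact Hausdorff, and its arrows are compact-valued and u.h.c.

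\section{Conclusion}\label{concl}

Building the credal set from comparison sets, rather than from level sets of the transducer, extends the Full CP Diagram to all continuous scores and all levels, with a canonical middle object. For metrizable outcome spaces the remaining hypotheses are sharp: Compactness is needed to keep $Y$ as the target for all inputs (Remark \ref{noncpt}), and continuity is needed up to a change of score (Theorem \ref{converse}).

Two questions remain. First, we know which u.s.c.\ p-values \emph{equal} the transducer of a continuous score, but we have no criterion for those that are merely bounded below by one. Second, Theorem \ref{converse} uses validity under all exchangeable laws on $Y^{n+1}$. It would be interesting to describe the morphisms that are only required to be valid for i.i.d.\ data.

\end{document}
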